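# On the Gap between Contrastive Learning and the Bayes Classifier: A Sharp Collision–Coverage Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive learning trains a representation to tell a positive sample from $K$ negative samples, and the effect of $K$ on downstream classification is disputed. Early bounds predicted a trade-off between covering the $C$ latent classes and colliding with the class of the anchor. Later analyses attributed this trade-off to loose proofs. We show that it is real once classes may overlap, and we determine its size. For equally likely classes and features of norm at most $L$, the worst-case ratio between the linear-probe error of a population minimizer and the Bayes error is
$$\Theta\!\left(e^{K/C}+\frac{C\ln(K+1)}{KL^2}\right)$$
for all $K\le\frac13C\ln\ln C$. Beyond that range the first term saturates between $(\ln C)^{1/2-o(1)}$ and $\ln C$. Here Bayes errors below $1/C$ are rounded up. The upper bound holds whenever $L^2\ge4\ln C$, and the lower bound holds along an infinite sequence of $C$ when also $L^2\le C^{1/4}$. In particular, when $K$ is proportional to $C$, contrastive learning followed by one labeled example per class attains the Bayes error up to a constant factor, with no assumption on the class-conditional distributions.

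## 1 Introduction

The contrastive loss is a standard objective for learning representations without labels (van den Oord et al., 2018; Chen et al., 2020). A representation trained with it is usually judged by the accuracy of a linear classifier fitted afterwards. One of its main design parameters is the number $K$ of negative samples.

Theory has given conflicting advice about $K$. The bound of Arora et al. (2019) grows exponentially in $K/C$, because negative samples *collide* with the class of the anchor. Nozawa and Sato (2021) argued that a large $K$ is needed to *cover* the classes. Ash et al. (2022) combined the two effects into a *collision–coverage trade-off*. Bao et al. (2022) then bounded the downstream cross-entropy from both sides with a gap that decreases in $K$, and concluded that there is no trade-off. Awasthi et al. (2022) supported this view by showing that the optimal representation does not depend on $K$ when classes are balanced and disjoint.

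These last two results leave the accuracy on overlapping classes undetermined. Indeed, Bao et al. observed accuracy falling with $K$ on CIFAR-10/100 while the cross-entropy barely moved, and they pointed to the difference between the two criteria. We therefore ask: *how close to the Bayes error does minimizing the contrastive loss bring a linear classifier, and how does this depend on $K$?*

We answer with matching bounds. The upper bound (Theorem 1) applies to every representation and has no additive gap. For $K\asymp C$ it gives a constant-factor guarantee, analogous to that of Cover and Hart (1967) for nearest neighbors. The lower bounds show that too few negatives (Theorem 2) and too many negatives (Theorem 3) each damage *every* global minimizer, with unlimited data and no architectural restriction. Together they determine the trade-off up to constants (Theorem 4). The exponential factor of Arora et al. turns out to have exactly the right exponent.

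## 2 Formulation of Contrastive Learning

**Notation.** We write $A\lesssim B$ if $A\le cB$ for an absolute constant $c$, and $A\asymp B$ if $A\lesssim B\lesssim A$. Throughout, $C\ge2$ and $K\ge1$. The collision probability is
$$\tau=\tau_K:=1-(1-1/C)^K .$$
It satisfies $\frac12\min\{1,K/C\}\le\tau\le\min\{1,K/C\}$ and $e^{K/C}\le(1-\tau)^{-1}\le e^{K/(C-1)}$.

**Supervised classification.** A *problem* consists of distributions $\mathcal D_1,\dots,\mathcal D_C$ on a measurable space $\mathcal X$. A labeled example is drawn as $y\sim\mathrm{Unif}[C]$ and $x\sim\mathcal D_y$. The marginal of $x$ is $\mathcal D$. The Bayes error is $\varepsilon^*:=\min_g\mathbb P(g(x)\ne y)$.

**Contrastive learning.** We use the model of Arora et al. (2019). Draw a class $y$, and draw an anchor $x$ and a positive sample $x_0$ independently from $\mathcal D_y$. Draw negative samples $x_1,\dots,x_K$ independently from $\mathcal D$, with latent classes $y_1,\dots,y_K$. We call $x_0,\dots,x_K$ the *candidates*. The contrastive loss of a score function $s$ is
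$$R(s):=\mathbb E\Big[\ln\sum_{k=0}^Ke^{s(x,x_k)}-s(x,x_0)\Big].$$
A representation $f$ has score $s_f(x,x')=f(x)^\top f(x')$ and loss $R(f):=R(s_f)$.

Let $\mathcal F_L$ be the set of measurable representations, of any finite dimension, with $\|f(x)\|\le L$ for all $x$. Thus $L^2$ plays the role of the inverse temperature. Put
$$R^*(L^2):=\inf_{f\in\mathcal F_L}R(f),\qquad \mathcal E(f):=R(f)-R^*(L^2).$$
A *minimizer* is an $f\in\mathcal F_L$ with $\mathcal E(f)=0$. By compactness, minimizers exist whenever $\mathcal X$ is finite.

**Evaluation of representations.** We consider the misclassification probabilities of three classifiers. Ties are broken toward the smaller index.

- $\mathrm{err}_{\rm lin}(f)$ is the infimum over the linear probes $\arg\max_c\{w_c^\top f(x)+b_c\}$.
- $\mathrm{err}_\mu(f)$ refers to the *mean classifier*, with $w_c=\mu_c:=\mathbb E_{\mathcal D_c}f$ and $b_c=0$.
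- $\mathrm{err}_1(f)$ refers to the *one-shot classifier*, with $w_c=f(\xi_c)$ and $b_c=0$, averaged over independent examples $\xi_c\sim\mathcal D_c$.

Clearly $\mathrm{err}_{\rm lin}\le\min\{\mathrm{err}_\mu,\mathrm{err}_1\}$. Our main object is the worst-case ratio
$$\rho(K,C,L):=\sup\frac{\mathrm{err}_{\rm lin}(f)}{\max\{\varepsilon^*,1/C\}},$$
where the supremum is over all problems with $C$ classes and all their minimizers $f$. The floor $1/C$ lets a single norm bound serve all problems. Theorem 1 also covers smaller Bayes errors.

## 3 Error Bounds for Contrastive Learning

All proofs are given in Appendix B.

### 3.1 Assumptions

**Conditional independence and uniform prior.** Positive pairs are independent given their class, the downstream classes are the latent classes, and the classes are equally likely. This is the setting in which Bao et al. (2022) compare the earlier bounds.

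**Overlapping classes.** Nothing is assumed about the distributions $\mathcal D_c$. We need no margin or spectral gap, and the log density ratio of positive pairs need not be an inner product.

**Unconstrained features.** As in Awasthi et al. (2022), we study the population loss and constrain only the norm. The effects of finite samples, architecture and optimization enter Theorem 1 through $\mathcal E(f)$.

### 3.2 Main Results

Define the *coverage term*
$$\Gamma:=\frac{C\ln(K+1)}{KL^2}.$$
We begin with the upper bound.

**Theorem 1.** *Let $\varepsilon\in(0,1]$ satisfy $\varepsilon\ge\varepsilon^*$, and let $L^2\ge2\ln(C/\varepsilon)$. For every $K$ and every $f\in\mathcal F_L$,*
$$\mathrm{err}_1(f)\lesssim\Big(\frac1{1-\tau}+\Gamma\Big)\varepsilon+\frac{\mathcal E(f)}{\tau(1-\tau)},\tag{1}$$
$$\mathrm{err}_\mu(f)\lesssim\frac{\varepsilon\ln(C/\varepsilon)+\mathcal E(f)}{\tau}.\tag{2}$$

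The main statement is (1). Its proof asks what happens to the loss when the one-hot prediction of the Bayes classifier is appended to $f$. This hurts only when the positive pair is split and a negative sample shares the anchor's prediction, which has probability $O(\tau\varepsilon)$. It helps when a negative of another class outranks the positive and no collision occurs. Apart from misclassified points, this has probability at least of order $\tau(1-\tau)\,\mathrm{err}_1(f)$. At a minimizer the benefit cannot much exceed the harm, and the factor $\tau$ cancels.

Next we show that both terms multiplying $\varepsilon$ in (1) are necessary. In the following theorems, $q$ denotes a prime.

**Theorem 2 (coverage).** *Let $C=2q^2$ be sufficiently large, let $4\ln C\le L^2\le C^{1/4}$, and suppose that $\Gamma\ge2400$. There is a finite problem with $\max\{\varepsilon^*,1/C\}\le600/\Gamma$ on which every classifier built on any minimizer has error at least $1/2$.*

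**Theorem 3 (collision).** *Fix $\kappa\in(0,\frac12)$. Let $C=2q^2$ be sufficiently large in terms of $\kappa$, let $L^2\ge2\ln C$, and put $m:=\min\{K/C,\ \kappa\ln\ln C\}$. For every integer $r$ with $4\le r\le m/2$, there is a finite problem with*
$$\max\{\varepsilon^*,1/C\}\le\frac5r\,e^{-m(1-2/r)}$$
*on which every minimizer has $\mathrm{err}_{\rm lin}(f)\ge\frac1{3r}$.*

In both constructions the classes come in sibling pairs. With few negatives, siblings are seldom contrasted, and the minimizer spends its norm on fitting rare confusions with other classes. With many negatives, a high-scoring negative of the anchor's own class is almost always present. A sibling then rarely wins the softmax, so the loss barely notices that the two classes are interleaved.

**Theorem 4 (sharp trade-off).** *If $L^2\ge4\ln C$, then for all $K$,*
$$\rho(K,C,L)\lesssim\min\{e^{K/C},\ln C\}+\Gamma .$$
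*Fix $\kappa\in(0,\frac12)$. If in addition $C=2q^2$ is sufficiently large and $L^2\le C^{1/4}$, then for all $K$,*
$$\rho(K,C,L)\gtrsim\min\{e^{K/C},(\ln C)^\kappa\}+\Gamma .$$
*In particular, for $1\le K\le\kappa C\ln\ln C$,*
$$\rho(K,C,L)\asymp e^{K/C}+\frac{C\ln(K+1)}{KL^2}.$$

### 3.3 Discussion

**The right number of negatives.** Suppose that $4\ln C\le L^2\lesssim\ln C$. Along the sequence $C=2q^2$, the ratio $\rho$ stays bounded if and only if $K\asymp C$. The two sides of the trade-off are unequal. Too few negatives cost a factor polynomial in $C$, whereas too many cost at most $\ln C$.

**Temperature substitutes for coverage only.** Lowering the temperature reduces $\Gamma$. If $L^2\ge\max\{C,4\ln C\}$, even $K=1$ gives a constant ratio. No such remedy exists for collisions, because Theorem 3 holds for arbitrarily large $L$.

**More negatives can hurt on a fixed problem.** Fix an integer $m\ge8$, take $r=4$ in Theorem 3, and let $C$ be large and $L^2\ge4\ln C$. With $mC$ negatives, every minimizer has error at least $1/12$. On the same problem with $C$ negatives, every minimizer has error $O(e^{-m/2})$ by (1).

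The representations built for Theorems 2 and 3 have constant norm and dimension below $C$. Appending a constant coordinate does not change the loss. Both theorems therefore also hold for features on the sphere of radius $L$ in any fixed dimension at least $C$.

**Unknown number of classes.** Drawing the number of negatives at random reduces the cost of overestimating $C$ from exponential to linear.

**Proposition 5.** *Let $\varepsilon$ and $L$ be as in Theorem 1, and let $K\ge C$. Suppose that $f$ minimizes over $\mathcal F_L$ the contrastive loss whose number of negatives is uniform on $\{1,\dots,K\}$. Then $\mathrm{err}_1(f)\lesssim\varepsilon K/C$.*

**Limitations.** The constants are not optimized. The lower bounds are worst-case and asymptotic, and we do not claim that they explain any particular experiment. The ratio $e^{K/C}$ is reached only when $C$ is doubly exponential in $K/C$, which the upper bound $\ln C$ shows to be unavoidable. The level at which the collision term saturates is determined only between $(\ln C)^{1/2-o(1)}$ and $\ln C$.

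## 4 Comparison with Existing Work

**Bounds comparison.** Let $\mathrm{Col}:=\#\{k\ge1:y_k=y\}$ and $R_0:=\mathbb E\ln(1+\mathrm{Col})$. Let $v$ be the probability that the $K+1$ candidates cover all classes. The table lists upper bounds under the uniform prior, up to constant factors. The first three rows follow the restatements in Bao et al. (2022).

| Reference | Quantity bounded | Upper bound |
|---|---|---|
| Arora et al. (2019) | cross-entropy | $(R-R_0)/((1-\tau)v)$ |
| Nozawa and Sato (2021) | cross-entropy | $(2R-R_0)/v$ |
| Ash et al. (2022) | cross-entropy | $\lceil C\ln C/K\rceil(R-R_0)/(1-\tau)$ |
| Bao et al. (2022) | cross-entropy | $R+\ln(C/K)+2\ln\cosh(L^2)$ |
| Wang et al. (2026) | error | $(R-R_0)/\tau$ |
| Theorem 1 | error | $\big(\frac1{1-\tau}+\Gamma\big)\varepsilon+\frac{R-R^*}{\tau(1-\tau)}$ |

The earlier bounds use the value of the loss, which is large on overlapping classes even at the optimum. Consider symmetric label noise of rate $\varepsilon^*$, for which the conditional entropy of $y$ given $x$ is at least $\varepsilon^*\ln(C-1)$. Every cross-entropy is at least this large. For $K\ge C$, the inequality $R\ge\ln(K+1)-I(x;x_0)$ (Poole et al., 2019) also gives $R-R_0\ge\varepsilon^*\ln(C-1)-\ln2$. At a fixed noise rate and $K=C\to\infty$, the first five rows thus give no guarantee on the error, whereas (1) gives $O(\varepsilon^*)$.

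Inequality (2) rests on the Jensen argument of Arora et al. Its first step, Lemma A.2(i), is essentially the bound of Wang et al. (2026) specialized to our model.

**Related literature.** Ash et al. (2022) illustrate their trade-off with two fixed representations whose losses change order as $K$ varies. Awasthi et al. (2022) note that this example does not concern minimizers, and they show that the minimizer is a regular simplex for balanced disjoint classes. We use their observation that the loss is convex in the Gram matrix. Their monotonicity conjecture concerns disjoint classes with nonuniform priors and is not addressed here. Nguyen et al. (2026) show that rare classes can merge under extreme imbalance. In Theorem 2, balanced classes merge because of a small overlap.

If the score may be an arbitrary function, the optimum is the log density ratio for every $K$ (Ma and Collins, 2018). Tosh et al. (2021), Lin and Mei (2025), and Li et al. (2026) obtain downstream guarantees from proximity to such an unrestricted optimum. An inner product of shared features generally cannot approach it, and the optimum of a misspecified model can depend on $K$ (Dai et al., 2026). Our excess loss $\mathcal E$ is measured against the attainable optimum.

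HaoChen et al. (2021) bound the linear-probe error by a labeling error for the spectral contrastive loss, under a conductance assumption. Parulekar et al. (2023) treat the present loss under assumptions on the function class. Both works allow data augmentation, which we do not cover.

## 5 Conclusion

We determined, up to constant factors and for $K$ up to order $C\ln\ln C$, how far a minimizer of the contrastive loss can be from the Bayes classifier. The collision–coverage trade-off is absent for balanced disjoint classes, but it can appear at arbitrarily small Bayes error. It is then a property of the objective itself. Its optimum is at $K\asymp C$, where contrastive learning loses only a constant factor.

## References

- S. Arora, H. Khandeparkar, M. Khodak, O. Plevrakis, N. Saunshi. A theoretical analysis of contrastive unsupervised representation learning. ICML, 2019.
- J. T. Ash, S. Goel, A. Krishnamurthy, D. Misra. Investigating the role of negatives in contrastive representation learning. AISTATS, 2022.
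- P. Awasthi, N. Dikkala, P. Kamath. Do more negative samples necessarily hurt in contrastive learning? ICML, 2022.
- H. Bao, Y. Nagano, K. Nozawa. On the surrogate gap between contrastive and supervised losses. ICML, 2022.
- T. Chen, S. Kornblith, M. Norouzi, G. Hinton. A simple framework for contrastive learning of visual representations. ICML, 2020.
- T. Cover, P. Hart. Nearest neighbor pattern classification. IEEE Trans. Inf. Theory, 1967.
- B. Dai, N. Li, D. Schuurmans. Spectral ghost in representation learning. arXiv:2601.20154, 2026.
- J. Z. HaoChen, C. Wei, A. Gaidon, T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. NeurIPS, 2021.
- Y. Li, X. Wei, T. Yang, Y. Ying. Statistical consistency and generalization of contrastive representation learning. ICML, 2026.
- L. Lin, S. Mei. A statistical theory of contrastive learning via approximate sufficient statistics. arXiv:2503.17538, 2025.
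- Z. Ma, M. Collins. Noise contrastive estimation and negative sampling for conditional models. EMNLP, 2018.
- T. Nguyen, S. Aeron, D. R. Brown III, P. Ishwar. Optimal representations for generalized contrastive learning with imbalanced datasets. arXiv:2605.11291, 2026.
- K. Nozawa, I. Sato. Understanding negative samples in instance discriminative self-supervised representation learning. NeurIPS, 2021.
- A. van den Oord, Y. Li, O. Vinyals. Representation learning with contrastive predictive coding. arXiv:1807.03748, 2018.
- A. Parulekar, L. Collins, K. Shanmugam, A. Mokhtari, S. Shakkottai. InfoNCE loss provably learns cluster-preserving representations. COLT, 2023.
- B. Poole, S. Ozair, A. van den Oord, A. Alemi, G. Tucker. On variational bounds of mutual information. ICML, 2019.
- C. Tosh, A. Krishnamurthy, D. Hsu. Contrastive learning, multi-view redundancy, and linear models. ALT, 2021.
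- J. Wang, Q. Ma, X. Zhou, G. Hu, H. Li, X. Liu. Internal discrepancy for contrastive learning: Generalization bounds and downstream behaviors. arXiv:2610.32729, 2026.

## Appendix A. Useful Lemmas

We use two elementary facts. The first follows because $p\mapsto1-(1-p)^K$ is increasing and concave and vanishes at $0$:
$$\tau\min\{1,Cp\}\le1-(1-p)^K\le\tau\max\{1,Cp\},\tag{3}$$
$$\mathbb E\frac1{1+\mathrm{Bin}(n-1,p)}=\frac{1-(1-p)^n}{np}.\tag{4}$$

### A.1 Comparison with the Bayes Classifier

Fix $\varepsilon\in(0,1]$ with $\varepsilon\ge\varepsilon^*$. Take a Bayes classifier and let it abstain, with output $\bot$, on each decision region of mass greater than $2/C$. Such a region contains at most $1/C$ of correctly classified mass, so at least half of it was already misclassified. Call the resulting classifier $g$, and put $p_c:=\mathbb P(g(x)=c)$ and $b_c:=\mathbb P(g(x)=c,\ y\ne c)$. Then
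$$\mathbb P(g(x)\ne y)\le2\varepsilon,\qquad p_c\le\min\{2/C,\ 1/C+b_c\},\qquad\sum_cb_c\le\varepsilon .$$

Let $H(x,x'):=\mathbf 1\{g(x)=g(x')\ne\bot\}$. This is the score of the one-hot encoding of $g$, with $\bot$ encoded as $0$. The event $G:=\{g(x)=g(x_0)=y\}$ fails with probability at most $4\varepsilon$. By (3),
$$\mathbb P\big(H(x,x_k)=1\text{ for some }k\ge1\mid x,x_0,y\big)\le2\tau.\tag{5}$$

**Lemma A.1.** *For a bounded representation $f$, let $\Delta:=R(s_f)-R(s_f+H)$. Then $8\tau\varepsilon+\Delta\ge0$ and*
$$\mathrm{err}_1(f)\le7\varepsilon\max\{1,K/C\}+\frac{16(8\tau\varepsilon+\Delta)}{\tau(1-\tau)}.$$

*Proof.* Let $\pi$ be the total softmax weight, under $s_f$, of the candidates with $H(x,x_k)=1$. Put $A:=\mathbb E[\mathbf 1_G(1-\pi)]\ge0$. Adding $H$ changes the loss of a tuple by
$$\ln(1+(e-1)\pi)-H(x,x_0).$$
If $H(x,x_0)=1$, this equals $\ln(1-(1-e^{-1})(1-\pi))\le-(1-\pi)/2$. If $H(x,x_0)=0$, it is at most $1$, and it vanishes unless the event in (5) occurs. Since $H(x,x_0)=1$ on $G$, we get $-\Delta\le-A/2+8\tau\varepsilon$, that is,
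$$A\le2(8\tau\varepsilon+\Delta).\tag{6}$$

Next we bound $A$ from below. Let $K':=\max\{K,C\}$, and call a class $c$ *regular* if $p_c\le1/C+1/(2K')$. An irregular class has $b_c>1/(2K')$, so $y$ is irregular with probability at most $2\varepsilon K'/C$. For a regular class,
$$(1-p_c)^K\ge(1-1/C)^K(1-1/K')^K\ge(1-\tau)/4 .$$
Let $G'$ be the event that $G$ holds and $y$ is regular. Given $(x,x_0,y)$, define
$$T:=\{x':g(x')\ne y,\ s_f(x,x')\ge s_f(x,x_0)\}.$$
Suppose that $G'$ holds, no negative has $g(x_k)=y$, and some negative lies in $T$. Then $\pi\le1/2$. Conditioning the negatives to avoid $\{g=y\}$ only increases their chance of hitting $T$. Hence (3) gives
$$A\ge\frac{\tau(1-\tau)}8\,\mathbb E\big[\mathbf 1_{G'}\min\{1,C\mathcal D(T)\}\big].\tag{7}$$

Finally, consider the one-shot classifier. The triple $(x,\xi_y,y)$ has the law of $(x,x_0,y)$, so we identify $\xi_y$ with $x_0$. An error implies one of three events.

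1. $G'$ fails. This has probability at most $4\varepsilon+2\varepsilon K'/C$.
2. $g(\xi_c)=y$ for some $c\ne y$. This has probability at most $\frac1C\sum_y\sum_{c\ne y}\mathcal D_c(g=y)=\sum_yb_y\le\varepsilon$.
3. $G'$ holds and $\xi_c\in T$ for some $c\ne y$. Since $\sum_c\mathcal D_c(T)=C\mathcal D(T)$, this has probability at most $\mathbb E[\mathbf 1_{G'}\min\{1,C\mathcal D(T)\}]$.

Combining these bounds with (6) and (7) proves the lemma. ∎

**Lemma A.2.** *Let $t:=\ln(C/\varepsilon)$ and $\Phi:=11\tau\varepsilon t+4\varepsilon\ln\min\{K+1,C\}$, so that $\Phi\le15\varepsilon t$. Then:*

(i) *$R(f)\ge R_0+\frac\tau4\mathrm{err}_\mu(f)$ for every bounded $f$;*

(ii) *$R^*(t)\le R(tH)\le R_0+\Phi$;*

(iii) *$R^*(L^2)-R^*(L^2+1)\le2\Phi/L^2$ whenever $L^2\ge2t$.*

*Proof.* (i) Let $n_c$ be the number of negatives of class $c$. Jensen's inequality, conditionally on $x$ and all classes, gives
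$$R(f)\ge\mathbb E\ln\Big(1+n_y+\sum_{c\ne y}n_ce^{f(x)^\top(\mu_c-\mu_y)}\Big).$$
The logarithm is always at least $\ln(1+n_y)$. If the mean classifier errs on $(x,y)$, some $c\ne y$ has a nonnegative exponent. The logarithm then exceeds $\ln(1+n_y)$ by at least $n_c/(1+n_y+n_c)$. By symmetry, this has conditional expectation $\frac12\mathbb E\frac{n_y+n_c}{1+n_y+n_c}\ge\tau/4$.

(ii) The first inequality holds because $tH$ is the score of a representation of squared norm at most $t$. For the second, write
$$R(tH)-R_0=\mathbb E\ln\frac{Q}{1+\mathrm{Col}},\qquad Q:=\sum_{k=0}^Ke^{t(H(x,x_k)-H(x,x_0))}.$$
On $G$, the bound $\ln(1+u)\le u$ gives
$$\ln\frac Q{1+\mathrm{Col}}\le\sum_{k\ge1}\frac{\mathbf 1\{y_k\ne y\}\,(\mathbf 1\{g(x_k)=y\}+e^{-t})}{1+\mathrm{Col}}.$$
By (4), the right side has expectation at most $C\tau(b_y+\varepsilon/C)$ given $y$, and hence at most $2\tau\varepsilon$ overall.

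Off $G$, we have $Q\le(K+1)e^t$, and $Q\le K+1$ unless the event in (5) occurs. Jensen's inequality and (4) give $\mathbb E\ln\frac{K+1}{1+\mathrm{Col}}\le\ln\min\{K+1,C\}$. This part therefore contributes at most $4\varepsilon(2\tau t+\ln\min\{K+1,C\})$. Since $3t\ge3\ln2>2$, the total is at most $\Phi$.

(iii) The concatenation $(\sqrt\lambda f,\sqrt{1-\lambda}f')$ has score $\lambda s_f+(1-\lambda)s_{f'}$, and $R$ is convex in the score. Hence $R^*$ is convex in the squared norm. By (i) and (ii),
$$R^*(L^2)-R^*(L^2+1)\le\frac{R^*(t)-R^*(L^2)}{L^2-t}\le\frac{2\Phi}{L^2}.\qquad∎$$

### A.2 Certifying Minimizers

Given $f$ and a tuple, draw $J\in\{0,\dots,K\}$ with probability proportional to $e^{s_f(x,x_J)}$. We call $\hat x:=x_J$ the *winner*. Suppose that $\mathcal X$ is finite and $\mathcal D$ is uniform. Define self-adjoint operators $W$ and $P$ on $L^2(\mathcal D)$ by
$$\langle h,Wh\rangle=\mathbb E[h(x)h(\hat x)],\qquad\langle h,Ph\rangle=\mathbb E[h(x)h(x_0)]=\frac1C\sum_c(\mathbb E_{\mathcal D_c}h)^2 .$$
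The next lemma is the usual optimality condition for a convex semidefinite program.

**Lemma A.3.** *Let $f\in\mathcal F_L$ and $\lambda\ge0$, where either $\lambda=0$ or $\|f\|\equiv L$. Suppose that $W-P+\lambda I$ is positive semidefinite and annihilates every coordinate of $f$. Then $f$ is a minimizer. Moreover, every relation $\sum_xa_xf(x)=0$ with $\sum_xa_x=0$ holds for all minimizers.*

*Proof.* For $f'\in\mathcal F_L$, put $D:=s_{f'}-s_f$. Convexity of log-sum-exp gives
$$R(f')-R(f)\ge\mathbb E[D(x,\hat x)-D(x,x_0)]=\sum_i\langle f_i',(W-P)f_i'\rangle-\sum_i\langle f_i,(W-P)f_i\rangle .$$
The right side is at least $\lambda(\mathbb E\|f\|^2-\mathbb E\|f'\|^2)\ge0$.

If $f'$ is also a minimizer, equality holds in the convexity step. Log-sum-exp is strictly convex modulo constants, so $D(x,x_1)=D(x,x_0)$ almost surely. Since $x_1$ is independent of $(x,x_0)$ and has full support, $D(x,\cdot)$ is constant for each $x$. By symmetry, $D$ is constant. Hence $\|\sum_xa_xf'(x)\|=\|\sum_xa_xf(x)\|$ whenever $\sum_xa_x=0$. ∎

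**Lemma A.4.** *Condition on $(x,x_0)$, and let $A,A'\subseteq\mathcal X$ be disjoint with $\mathcal D(A)>0$. Scores refer to $s_f(x,\cdot)$.*

(i) *If every score on $A$ exceeds every score on $A'$ by at least $b$, then*
$$\mathbb P(\hat x\in A')\le\mathbf 1\{x_0\notin A\}\,e^{-K\mathcal D(A)}+2\Big(1+\frac{\mathcal D(A')}{\mathcal D(A)}\Big)e^{-b}.$$

(ii) *If the scores on $A'$ exceed the minimum score by at most $b$, then a negative in $A'$ wins with probability at most $e^b\mathcal D(A')$. A positive in $A'$ wins with probability at most $e^b/(e^b+K)$.*

*Proof.* (i) The first term bounds the probability that no candidate lies in $A$. Let $n$ and $n'$ count the negatives in $A$ and $A'$. If some candidate lies in $A$, the softmax weight of $A'$ is at most $2e^{-b}(1+n')/(1+n)$. By (4), $\mathbb E[n'/(1+n)]\le\mathcal D(A')/\mathcal D(A)$.

(ii) Subtract the minimum score. Every candidate then has unnormalized weight at least $1$, and those in $A'$ have weight at most $e^b$. ∎

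### A.3 The Affine Plane

Both lower bounds use the plane $Z=\mathbb F_q^2$, whose points we call *cells*. It has $q+1$ *directions*, that is, one-dimensional subspaces $d$. Let $V_d$ be the space of mean-zero real functions on $Z$ that are invariant under translation by $d$. The constants and the spaces $V_d$ decompose $L^2(Z)$ orthogonally. Averaging $\psi\in V_d$ along a direction $d'\ne d$ gives $0$.

Consequently, let $\nu$ be a signed measure on $Z$ that is constant on each set $d\setminus\{0\}$. Convolution with $\nu$ acts on the constants as $\nu(Z)$, and on $V_d$ as the scalar
$$\frac{q\,\nu(d)-\nu(Z)}{q-1}.\tag{8}$$

Let $e_d(z)\in\mathbb R^q$ be the one-hot vector of the coset $z+d$, with $1/q$ subtracted from each entry. Its coordinates lie in $V_d$, and
$$e_d(z)^\top e_d(z')=\mathbf 1\{z-z'\in d\}-1/q .$$

We will declare $N\le q/2$ directions to be *special*. The *type* of a candidate describes the displacement of its cell from the anchor's cell. The type is *zero* if the displacement is $0$. It is the special direction $d$ if the displacement lies in $d\setminus\{0\}$. Otherwise it is *generic*.

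## Appendix B. Proofs of Main Results

### B.1 Proof of Theorem 1

The score $s_f+H$ belongs to a representation of squared norm at most $L^2+1$. By Lemma A.2(iii) and $L^2\ge2t$,
$$\Delta\le\mathcal E(f)+11\tau\varepsilon+\frac{8\varepsilon\ln\min\{K+1,C\}}{L^2}.$$
Since $\max\{1,K/C\}\le(1-\tau)^{-1}$, Lemma A.1 gives
$$\mathrm{err}_1(f)\lesssim\frac{\varepsilon}{1-\tau}+\frac{\varepsilon\ln\min\{K+1,C\}}{\tau(1-\tau)L^2}+\frac{\mathcal E(f)}{\tau(1-\tau)} .$$
If $K\le C$, then $1-\tau\ge1/4$ and $\tau\ge K/(2C)$, so the middle term is at most $8\Gamma\varepsilon$. If $K>C$, then $\tau\ge1/2$ and $\ln C\le L^2/2$, so it is at most $\varepsilon/(1-\tau)$. This proves (1).

Parts (i) and (ii) of Lemma A.2 give $\mathrm{err}_\mu(f)\le4(\mathcal E(f)+\Phi)/\tau$, which proves (2). ∎

### B.2 Proof of Theorem 2

**Construction.** The assumption on $\Gamma$ forces $K<C$. Put
$$N:=\Big\lceil\frac{16L^2}{\ln(K+1)}\Big\rceil,\qquad\delta:=\frac{35NK}{C}.$$
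Then $16\le N\le17L^2/\ln(K+1)\le25C^{1/4}$, and $1/C\le\delta\le600/\Gamma\le1/4$. Choose $N$ special directions.

Both inputs and classes are indexed by $Z\times\{0,1\}$. With probability $1-\delta$, class $(z,b)$ emits the *clean* sample $(z,b)$. Otherwise it picks a uniform special direction $d$, a uniform $t\in d$ and a uniform bit $b'$, and emits $(z+t,b')$. The marginal $\mathcal D$ is uniform, and $\varepsilon^*\le\delta$.

Define
$$f(z,b):=a\,(e_d(z))_{d\text{ special}},\qquad Na^2(1-1/q)=L^2 .$$
Then $\|f\|\equiv L$. Up to an additive constant, candidates of zero, special and generic type have scores $Na^2$, $a^2$ and $0$. We verify the hypotheses of Lemma A.3.

**Winning probabilities.** We have $(N-1)a^2\ge L^2/2\ge\ln C$. Hence a positive of type zero loses with probability at most
$$K/q^2+Ke^{-(N-1)a^2}\le\zeta:=3K/C .$$
We also have $e^{a^2}\le(K+1)^{1/8}\le\min\{2K,C^{1/8}\}$. By Lemma A.4(ii), a positive of special type wins with probability at most $2/3$. For any positive, a negative of special type wins with probability at most $Ne^{a^2}/q$, which is below $1/12$ for large $C$.

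Let $\nu$ be the law of the winner's displacement minus the law of the positive's displacement. It is constant on each of the sets of zero, special and generic displacements. Denote its total masses on them by $\nu_0,\nu_1,\nu_2$, which sum to $0$.

The positive has nonzero type with probability at most $2\delta$, and generic type with probability at most $\delta^2$. It has special type with probability at least $2\delta(1-\delta)(1-1/q)\ge\delta$. Therefore
$$\nu_0\le\frac{2\delta K}{q^2}\le\frac KC,\qquad\nu_1\le\zeta+\frac{\delta^2}{12}-\delta\Big(1-\frac23-\frac1{12}\Big)\le\zeta-\frac\delta5=(3-7N)\frac KC .$$
Thus $\nu_1<0$ and $\nu_0+\nu_1/N\le-\zeta$. It follows that $\nu_2=-\nu_0-\nu_1>0$. Set
$$\lambda:=-\frac q{q-1}\Big(\nu_0+\frac{\nu_1}N\Big)\ge\zeta .$$

**The certificate.** Flipping all bits preserves the experiment. So $W-P$ preserves the *even* functions $\psi(z)$ and the *odd* functions $\psi(z)(-1)^b$.

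On even functions, $W-P$ is convolution with $\nu$. It vanishes on the constants. By (8), it equals $-\lambda$ on $V_d$ for special $d$. For every other $d$ it equals $\frac q{q-1}\big(\nu_0+\frac{\nu_2}{q+1-N}\big)\ge-\lambda$.

For an odd function $h=\psi(z)(-1)^b$, note that $J$ depends only on the cells. Given the cells, negatives and non-clean samples carry independent uniform bits. Hence
$$\langle h,(W-P)h\rangle=\mathbb E\big[\mathbf 1\{J\ne0\}\,h(x)(h(x_J)-h(x_0))\big]=-\mathbb E\big[h(x)^2\,\mathbf 1\{x,x_0\text{ clean},\ J\ne0\}\big]\ge-\zeta\|h\|^2 .$$

Lemma A.3 now applies, and every minimizer $f'$ has $f'(z,0)=f'(z,1)$ for all $z$. The bit of the class is independent of the cell of the input. So every classifier built on $f'$ has error at least $1/2$. ∎

### B.3 Proof of Theorem 3

We first write down a representation in which sibling classes are not linearly separable. We then tune the rare confusions between classes until this representation is exactly optimal. Put
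$$N:=2r,\qquad\beta:=3m,\qquad\delta:=\frac1re^{-m(1-2/r)},\qquad\sigma:=4\delta .$$
Since $m\ge8$, we have $e^{-2m}\le\delta\le e^{-4}/r$. We also have $K\ge mC$ and $\delta\ge(\ln C)^{-\kappa}/\ln\ln C\ge1/C$. Asymptotic notation refers to $C\to\infty$ with $\kappa$ fixed, uniformly in all other parameters.

**Step 1: the geometry inside a cell.** Let $U:=\mathbb Z_2\times\mathbb Z_r$, whose $N$ elements $u=(u_1,u_2)$ we call *styles*. Give $\mathbb R^U$ the inner product $\langle v,v'\rangle=\frac1N\sum_uv(u)v'(u)$, and write $ww^*$ for the operator $v\mapsto\langle w,v\rangle w$. Let $\mathbf 1$ be the constant function and $\chi(u):=(-1)^{u_1}$.

Define $S:U\to\mathbb R$ by $S(1,j):=0$ and
$$S(0,j):=\beta\Big[1-r\mathbf 1\{j=0\}+r^3\big(2\cdot\mathbf 1\{j=0\}-\mathbf 1\{j=\pm1\}\big)\Big].$$
Consider the matrix $(S(u-u'))_{u,u'}$ at a character with $\mathbb Z_r$-frequency $k$. Its eigenvalue is $0$ for $k=0$. For $k\ne0$ it is $\beta(4r^3\sin^2(\pi k/r)-r)$, which is positive because $\sin(\pi/r)\ge2/r$. The matrix thus has a positive semidefinite square root $(\varphi(u-u'))_{u,u'}$, and
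$$\sum_{l\in U}\varphi(u-l)\varphi(u'-l)=S(u-u'),\qquad\langle\varphi,\mathbf 1\rangle=\langle\varphi,\chi\rangle=0 .$$
Moreover, $\|\varphi\|_\infty^2\le\|S\|_\infty=S(0,0)\le m^4$.

**Step 2: a family of problems and representations.** Choose special directions $d_l$ indexed by $l\in U$. Our parameters are $a$ and $\theta$, where
$$a\in[a_-,a_+],\quad a_\pm:=\sqrt{(2\pm\tfrac12)\tfrac{\ln q}N},\qquad\theta\in\Theta:=\{\theta\in[-1,1]^U:\langle\theta,\mathbf 1\rangle=0\}.$$
Since $\kappa<1/2$ and $N\le m\le\ln\ln C$,
$$\frac{\|\varphi\|_\infty}{a}+\frac N{\sqrt q}=o(\delta/N),\qquad\|S\|_\infty=o(\ln q).\tag{9}$$

The inputs are $\mathcal X:=Z\times U$, and the classes are $Z\times\mathbb Z_2$. Class $(z,b)$ emits a sample as follows.

- With probability $1-\delta$ it emits $(z,u)$. Here $u_2$ is uniform and, independently, $u_1=b$ with probability $1-\sigma$.
- With probability $\delta$ it picks a uniform $l\in U$, a uniform $t\in d_l$, and a style $u$ with probability $(1+\theta(u-l))/N$. It emits $(z+t,u)$.

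The marginal $\mathcal D$ is uniform. The classifier $(z,u)\mapsto(z,u_1)$ shows that $\varepsilon^*\le\delta+\sigma=5\delta$. Define
$$f(z,u):=\big(v_l(u)\,e_{d_l}(z)\big)_{l\in U},\qquad v_l(u):=a+\varphi(u-l).$$
We have $\sum_lv_l(u)v_l(u')=Na^2+S(u-u')$. So $\|f\|^2$ is constant and at most $3\ln q\le L^2$.

Add the constant $Na^2/q$ to all scores. For an anchor of style $u$, a candidate of style $u'$ then has score
$$\begin{cases}Na^2+(1-1/q)S(u-u')&\text{if its type is zero,}\\v_l(u)v_l(u')-S(u-u')/q&\text{if its type is }d_l,\\-S(u-u')/q&\text{if its type is generic.}\end{cases}$$
All scores are at least $-1$. Since $a^2\le\frac5{16}\ln q$, scores of special type exceed the minimum by at most $\frac13\ln q$.

**Step 3: winning probabilities.** Write $x=(z,u)$ and $\hat x=(\hat z,\hat u)$, and let $\omega:=\mathbb P(\hat z\ne z)$. For all $(a,\theta)$, we claim that
$$\mathbb P(\hat x\text{ has special type})\le q^{-3/5},\tag{10}$$
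$$\mathbb P(\hat z=z,\ \hat u\ne u)\le0.15,\tag{11}$$
$$\mathbb P(\hat z=z,\ \hat u_1\ne u_1)\le4\delta.\tag{12}$$

For (10), Lemma A.4(ii) gives the bound $(N/q+1/K)q^{1/3}$.

For (11), apply Lemma A.4(i) with $A=\{x\}$ and $A'$ the rest of the anchor's cell. Here $\mathcal D(A)=1/(rC)$ and the score gap is at least $r^3$. This gives the bound $e^{-m/r}+2Ne^{-r^3}\le0.15$.

For (12), take
$$A=\{(z,u'):u_1'=u_1,\ u_2'\ne u_2\pm1\},\qquad A'=\{(z,u'):u_1'\ne u_1\}.$$
Then $\mathcal D(A)=(1-2/r)/C$ and $\mathcal D(A')=1/C$. The score gap is at least $(1-1/q)\beta\ge2m+2$. Also $\mathbb P(x_0\notin A)\le2/r+2(\delta+\sigma)\le3/r$. Lemma A.4(i) gives the bound $3\delta+6e^{-2m-2}\le4\delta$.

At the endpoints of the range of $a$, we further have
$$\omega\ge1/2\ \text{ if }a=a_-,\qquad\omega\le\delta/2\ \text{ if }a=a_+.\tag{13}$$
At $a_-$, Lemma A.4(ii) gives $1-\omega\le(q^{-2}+1/K)q^{3/2+o(1)}=o(1)$. At $a_+$, apply Lemma A.4(i) with $A$ the anchor's cell and $A'$ the generic inputs. Together with (10), it gives $\omega\le2\delta e^{-2m}+q^{-1/2+o(1)}\le\delta/2$.

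**Step 4: block decomposition.** Condition on $J$ and on the styles and types of all samples. The anchor's cell is then uniform, and each displacement is independent of it and uniform within its type. Hence $W$ and $P$ preserve each space $V\otimes\mathbb R^U$, where $V$ is the space of constants or some $V_d$. They act there as $I\otimes W_V$ and $I\otimes P_V$, with
$$\langle v,W_Vv\rangle=\mathbb E[v(u)v(\hat u)\lambda_V].$$
Here $\lambda_V$ is the scalar by which averaging over the winner's type acts on $V$. It equals $1$ if $V$ is the space of constants or the type is zero. By (8), on $V_d$ it equals $1$ for type $d$ and $-1/(q-1)$ for any other special type. For the generic type it has absolute value at most $1/(q-1)$, and it is the same for all special $d$.

The joint law of styles, types and $J$ is invariant under shifting all styles and all indices $l$ by a common element of $U$. So the blocks $W_l:=W_{V_{d_l}}$ are shifts of one another. Moreover, $u$ and $\hat u$ are each uniform given any shift-invariant event $E$, which implies
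$$\mathbb E[|v(u)v(\hat u)|\mathbf 1_E]\le\mathbb P(E)\|v\|^2.\tag{14}$$

Define a symmetric matrix $B$ by $\langle v,Bv\rangle=\mathbb E[v(u)v(\hat u)\mathbf 1\{\hat z=z\}]$. It is shift-invariant, has nonnegative entries, and satisfies $B\mathbf 1=(1-\omega)\mathbf 1$. By (10) and (14),
$$\|W_{V_d}-B\|\le q^{-1/2}\ \text{ for all }d,\qquad\|W_{\rm const}-B\|\le\omega.\tag{15}$$

To find $P_V$, take $\psi\in V$ and compute the class means from the definition of the classes:
$$\mathbb E_{\mathcal D_{(z,b)}}[\psi\otimes v]=\psi(z)\big(\langle w_V,v\rangle+(-1)^b\gamma\langle\chi,v\rangle\big),\qquad\gamma:=(1-\delta)(1-2\sigma).$$
Here $w_V=\mathbf 1$ for the constants, and $w_V=(1-\delta)\mathbf 1$ for a non-special direction. For the direction $d_l$, it equals
$$w_l:=\alpha\mathbf 1+\frac\delta N\,\theta(\cdot-l),\qquad\alpha:=1-\delta+\frac\delta N .$$
Squaring and averaging over the classes gives
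$$P_V=w_Vw_V^*+\gamma^2\chi\chi^*.\tag{16}$$

**Step 5: choosing the parameters.** Let $0$ denote the identity of $U$. By (9),
$$c:=\langle w_0,v_0\rangle=a\,(\alpha+o(\delta/N))>0 .$$
By (9), (15) and $\|B\varphi\|_\infty\le\|\varphi\|_\infty$, we have $W_0v_0=a\big((1-\omega)\mathbf 1+o(\delta/N)\big)$ in the supremum norm. Decompose
$$\frac{W_0v_0}c=\alpha'\mathbf 1+\frac\delta N\theta',\qquad\langle\theta',\mathbf 1\rangle=0 .$$
Then $\|\theta'\|_\infty=o(1)$, so $\theta'\in\Theta$, and
$$\alpha'=\frac{1-\omega}\alpha+o(\delta/N).\tag{17}$$
By (13) and $\alpha\le1-7\delta/8$, we have $\alpha'<\alpha$ at $a_-$ and $\alpha'>\alpha$ at $a_+$.

Consider the map $(a,\theta)\mapsto(a+\alpha-\alpha',\ \theta')$, with the first coordinate clipped to $[a_-,a_+]$. It is a continuous self-map of $[a_-,a_+]\times\Theta$, so Brouwer's theorem gives a fixed point. The signs at the endpoints force $a_-<a<a_+$. Hence $\alpha'=\alpha$ and $\theta'=\theta$.

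Fix these parameters. By shift invariance,
$$W_lv_l=c\,w_l,\qquad\langle w_l,v_l\rangle=c\qquad\text{for all }l\in U.\tag{18}$$
From (17) we also get
$$1-\omega=\alpha^2+o(\delta/N)\ge(1-\delta)^2+\delta/N,\tag{19}$$
and in particular $\omega\le2\delta$.

Since $\langle\chi,v_l\rangle=0$, equations (16) and (18) give $W_lv_l=P_{V_{d_l}}v_l$. Thus $W-P$ annihilates every coordinate of $f$.

**Step 6: positive semidefiniteness.** The orthonormal vectors $\mathbf 1$ and $\chi$ are eigenvectors of $B$. By (12) and (19),
$$\langle\chi,B\chi\rangle-\gamma^2\ge(1-\delta)^2\big(1-(1-2\sigma)^2\big)-8\delta\ge3\sigma-8\delta=4\delta .$$
By (11) and (14), $B\succeq(1-\omega-0.3)I\succeq\frac12I$. Together with (19), these bounds show that
$$B-\gamma^2\chi\chi^*\succeq4\delta I\ \text{ on }\mathbf 1^\perp,\qquad B-\gamma^2\chi\chi^*\succeq(1-\delta)^2\mathbf 1\mathbf 1^*+\frac\delta NI .\tag{20}$$
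By (15) and $q^{-1/2}\le\delta/N$, every direction $d$ therefore satisfies
$$W_{V_d}-\gamma^2\chi\chi^*\succeq(1-\delta)^2\mathbf 1\mathbf 1^*.\tag{21}$$
We now check that $W_V\succeq P_V$ in each block.

- *Non-special directions.* This is exactly (21).
- *Special directions.* The matrix $W':=W_l-\gamma^2\chi\chi^*$ is positive semidefinite by (21). By (18), $W'v_l=cw_l$ and $\langle v_l,W'v_l\rangle=c^2$. The Cauchy–Schwarz inequality gives $c^2\langle w_l,v\rangle^2=\langle v_l,W'v\rangle^2\le c^2\langle v,W'v\rangle$ for all $v$. Hence $W'\succeq w_lw_l^*$.
- *Constants.* Both blocks fix $\mathbf 1$. On $\mathbf 1^\perp$, their difference is at least $(4\delta-\omega)I\succeq0$ by (15) and (20).

So Lemma A.3 applies with $\lambda=0$.

**Step 7: failure of linear probes.** For every cell $z$ we have $\sum_u\chi(u)f(z,u)=0$. By Lemma A.3, the same holds for every minimizer $f'$. The point sets $\{f'(z,u):u_1=0\}$ and $\{f'(z,u):u_1=1\}$ therefore have intersecting convex hulls.

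The decision regions of a linear probe are disjoint and convex. So in each cell, some input $(z,u)$ is not assigned to the class $(z,u_1)$. This input and this class occur together with probability at least $(1-\delta)(1-\sigma)/(rC)$. Summing over the $C/2$ cells gives $\mathrm{err}_{\rm lin}(f')\ge1/(3r)$. ∎

### B.4 Proof of Theorem 4

For the upper bound, apply Theorem 1 to a minimizer with $\varepsilon=\max\{\varepsilon^*,1/C\}$. This is allowed because $2\ln(C/\varepsilon)\le4\ln C$. If $K\le C$, then (1) gives $\rho\lesssim1+\Gamma$. If $K>C$, then (2) gives $\rho\lesssim\ln C$. If also $e^{K/C}\le\ln C$, then $K/(C-1)\le K/C+1$, so (1) gives $\rho\lesssim e^{K/C}+\Gamma$.

For the lower bound, a one-point input space shows that $\rho\ge1$. If $\Gamma\ge2400$, Theorem 2 gives $\rho\ge\Gamma/1200$. If $m=\min\{K/C,\kappa\ln\ln C\}$ is at least $8$, take $r=\lfloor m/2\rfloor$ in Theorem 3. Then $2m/r\le5$, so $\rho\ge e^{m-5}/15$. In all cases $\rho\gtrsim e^m+\Gamma$. ∎

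### B.5 Proof of Proposition 5

Let $\Delta_k$ be the quantity in Lemma A.1 for $k$ negatives. The averaged loss is convex in the score, and parts (i) and (ii) of Lemma A.2 hold for each $k$ with $\Phi\le15\varepsilon t$. The argument for part (iii) therefore applies to the averaged loss and gives $\frac1K\sum_k\Delta_k\le15\varepsilon$. Hence
$$\sum_{k=1}^K(8\tau_k\varepsilon+\Delta_k)\le23\varepsilon K .$$
Each term is nonnegative by Lemma A.1. So some integer $k\in[C/2,C]$ has $8\tau_k\varepsilon+\Delta_k\le46\varepsilon K/C$. For this $k$ we have $\tau_k(1-\tau_k)\ge3/16$, and Lemma A.1 gives $\mathrm{err}_1(f)\lesssim\varepsilon K/C$. ∎
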